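\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sp}{\mathbb{S}^2}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cC}{\mathcal{C}}
\DeclareMathOperator{\spec}{spec}
\DeclareMathOperator{\sech}{sech}

\title{Reachable sets and minimal control time\\ for an ensemble of Bloch equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a continuum of half-spins driven by two transverse controls, with dispersion in the Larmor frequency only. For frequencies filling $\R$, Beauchard, Coron and Rouchon proved that the states reached from the north pole in time $T$ with small $L^2$ controls form a submanifold. We give its equation, and we show that the submanifold property holds for $L^2$ balls of every finite radius and fails for the whole of $L^2$.

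With no bound on the controls, and on any frequency interval, we determine the closure of the set reachable in time $T$ from any profile. In particular, a profile can be brought arbitrarily close to the pole in time $T$, locally uniformly in the frequency, if and only if it extends to an entire function of exponential type at most $T$. The transfer is then exact with a generalized control. In minimal time the axis of this control is unique, and we give a formula for it. When the time is free, generalized controls give uniform approximate controllability to the pole precisely for the uniformly continuous profiles, even on the whole line.
\end{abstract}

\section{Introduction}

\subsection{The system and earlier work}

In most positive results on the control of a continuum of spins, the final time is free and grows with the required accuracy. This article determines what can be done when the time is prescribed.

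Let $\Lambda=(\omega_*,\omega^*)$, with $-\infty\leqslant\omega_*<\omega^*\leqslant+\infty$. The magnetization $M=(x,y,z)\in\Sp$ of the spin with Larmor frequency $\omega$ solves
\begin{equation}\label{bloch}
\frac{\partial M}{\partial t}(t,\omega)=\big(u(t),v(t),\omega\big)\times M(t,\omega),
\qquad M(0,\omega)=M_0(\omega),\qquad \omega\in\Lambda .
\end{equation}
The real controls $u,v$ do not depend on $\omega$. A \emph{profile} is a measurable map $\Lambda\to\Sp$. We write $Z:=x+iy$ and $w:=-v+iu$, and $(e_1,e_2,e_3)$ is the canonical basis of $\R^3$.

Li and Khaneja \cite{LK} introduced ensemble controllability for (\ref{bloch}). For bounded $\Lambda$, Beauchard, Coron and Rouchon \cite{BCR} proved that every $H^1$ profile can be steered approximately to $e_3$ in the weak topology of $H^1$. They also proved a local exact controllability result in infinite time. Later work treats feedback stabilization \cite{BPR}, countable ensembles \cite{CG}, smooth bounded controls \cite{MPR} and a single control \cite{RABS}. The time is not prescribed in these results.

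Pulses of given duration are studied in the literature on pulse design. The Shinnar--Le Roux algorithm \cite{SLR} identifies trains of equally spaced Dirac masses with pairs of polynomials. Inverse scattering \cite{Ep} gives a sufficient condition for a profile with some regularity and decay to be produced by a pulse of duration $T$ \cite[Theorem 1.5.1]{Mag}. Time-limited potentials are also studied in \cite{Vai}, and the related inverse problem on a finite interval in \cite{Sak,FKRS}.

\subsection{Controllability in a given time}

Take $\Lambda=\R$ and $M_0\equiv e_3$. Let $F_T(w):=Z(T,\cdot)$ be the end point map and $B_R$ the open ball of radius $R$ in $L^2(0,T)$. Our starting point is \cite[Theorem 2]{BCR}.

\begin{thm}[Beauchard, Coron, Rouchon]\label{thm:BCR}
For $T>0$ and $R=1/(4\sqrt{3T})$, the set $F_T(B_R)$ is a submanifold of $L^2\cap C^0_b(\R)$ of infinite codimension, different from its tangent space at $0$.
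\end{thm}

The proof is perturbative and needs $R$ to be small. Two of the open problems in \cite[Section 1.3]{BCR} concern finite time. The first asks for the equation of this submanifold. The second asks whether exact controllability to the pole with unbounded controls, obtained there in infinite time, also holds in finite time.

We answer both, and we find the exact range of validity of Theorem \ref{thm:BCR}: it holds for every finite $R$ and it is false for $R=+\infty$.

For unbounded controls the answer depends on one number. If a profile $M$ coincides almost everywhere on $\Lambda$ with an entire function $\C\to\C^3$, let
$$\tau(M):=\limsup_{|\omega|\to\infty}\frac{\log|M(\omega)|}{|\omega|}$$
be the exponential type of this function. Otherwise let $\tau(M):=+\infty$. We prove that \emph{the minimal time needed to steer $M_0$ to $e_3$ is $\tau(M_0)$}. This holds for approximate controllability with smooth controls, locally uniformly in $\omega$. It also holds for exact controllability with the generalized controls of Definition \ref{def:gen}, which are limits of smooth ones.

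The lower bound on the time is elementary, and it already gives a negative answer to the second problem. The main point is the converse: the exponential type is the only obstruction.

\subsection{Outline and open problems}

Section \ref{sec:tools} contains two tools: a tree distance between propagators, and a lift of profiles to $SU(2)$ with no loss in the exponential type.

Section \ref{sec:L2} deals with $L^2$ controls of any size, for $\Lambda=\R$. Theorem \ref{thm:L2} gives the equation of the reachable set and the sharp form of Theorem \ref{thm:BCR}.

Section \ref{sec:unb} deals with unbounded controls. Theorem \ref{thm:closure} describes the closure of the set reachable in time $T$ from any profile, and Corollary \ref{cor:time} gives the minimal time. For a free final time, Theorem \ref{thm:free} replaces the weak $H^1$ convergence of \cite[Theorem 6]{BCR} by strong convergence. It also treats unbounded intervals in the uniform norm, with generalized controls.

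In section \ref{sec:opt}, we compute the time-optimal control and decide when the transfer can be made exactly by a function. Section \ref{sec:comp} compares the results on examples.

Several questions are not treated. We do not estimate the size of the smooth controls needed for a given accuracy, and we do not allow dispersion in the amplitude of the control field. Nor do we consider the third problem of \cite{BCR}, on bounded controls in infinite time.

We use the following notation. The Fourier transform is $\cF[f](\omega)=\int f(s)e^{-i\omega s}ds$, functions being extended by $0$. The adjoint of a matrix or an operator $A$ is $A^\dagger$. For an entire function $f$ with scalar, vector or matrix values, $f^\#(\omega):=f(\overline\omega)^\dagger$. Manifolds and differentials are taken over $\R$.

\section{Propagators and functions of exponential type}\label{sec:tools}

\subsection{Generalized controls}

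For $m\in\C^3$, let
$$\sigma(m):=\begin{pmatrix}m_3&m_1-im_2\\ m_1+im_2&-m_3\end{pmatrix},\qquad \sigma_j:=\sigma(e_j).$$
A matrix $Q\in SU(2)$ acts on $\R^3$ as the rotation defined by $\sigma(Q\cdot m)=Q\sigma(m)Q^{-1}$. For $w\in L^1(0,T)$, the solution of (\ref{bloch}) is $M(t)=W(t)\cdot M_0$, where the \emph{propagator} $W$ solves
\begin{equation}\label{W}
\partial_tW=-\tfrac i2\,\sigma(u,v,\omega)W,\qquad W(0,\omega)=I,\qquad\omega\in\C .
\end{equation}
Put $g(t):=W(t,0)$ and $n(t):=g(t)^{-1}\cdot e_3$. We call $n$ the \emph{axis} of the control. Then $W=gU_n$, where
\begin{equation}\label{Un}
\partial_tU_n=-\tfrac{i\omega}2\,\sigma(n(t))U_n,\qquad U_n(0,\omega)=I .
\end{equation}
This change of frame is standard for spin systems with unbounded controls, see \cite{KBG}. Equation (\ref{Un}) makes sense for any bounded measurable $n$.

\begin{Def}\label{def:gen}
A generalized control of duration $T\geqslant0$ is a pair $(n,Q)$, where $n:(0,T)\to\Sp$ is measurable and $Q\in SU(2)$. Its propagator is $QU_n(T)$, and it steers $M_0$ to $QU_n(T)\cdot M_0$.
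\end{Def}

Integrable controls are of this form. So are the finite sums of Dirac masses of \cite{BCR}, for which $n$ is a step function. If $w\in L^1_{loc}([0,T))$ and $M(t_k)$ converges almost everywhere for some $t_k\uparrow T$, then the limit is reached by $(n,Q)$, where $Q$ is a limit point of $g(t_k)$.

\begin{Lem}\label{lem:dense}
The propagator of a generalized control of duration $T>0$ is the limit, locally uniformly on $\C$, of propagators $W_k(T,\cdot)$ of controls in $C^\infty_c(0,T)$.
\end{Lem}

\noindent\textbf{Proof of Lemma \ref{lem:dense}:} By Gronwall's lemma, $n_k\to n$ in $L^1$ implies $U_{n_k}(T)\to U_n(T)$ locally uniformly. So we may assume that $n=g^{-1}\cdot e_3$ almost everywhere, where $g$ is a step function with $g(0)=I$ and $g(T)=Q$.

Every element of $SU(2)$ is a product of three factors $\exp(i\theta\sigma_j)$ with $j\in\{1,2\}$. Hence each jump of $g$ is produced, at $\omega=0$, by a smooth control supported in an arbitrarily short subinterval of $(0,T)$. This gives smooth controls such that $g_k(T)=Q$ and $n_k=n$ outside a set of measure less than $1/k$. $\Box$

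\subsection{A distance between propagators}

Let $\cB$ be the algebra of entire functions of exponential type that are bounded on $\R$. The spectrum $\spec f$ is the support of the distribution $\cF[f]$. Thus $\spec e^{i\lambda\omega}=\{\lambda\}$, and $\spec\cF[\beta]\subset[-t,0]$ for $\beta\in L^1(0,t)$. For $f\in\cB$ we put
$$\deg f:=\max\spec f,\qquad \deg0:=-\infty .$$
We use the following forms of the theorems of Paley--Wiener--Schwartz, Phragm\'en--Lindel\"of and Titchmarsh \cite{Boas,Hor}.
\begin{itemize}
\item[(B1)] A bounded function $f$ on $\R$ has its spectrum in $[\lambda,\mu]$ if and only if it has an entire extension such that $|f(\omega)|\leqslant C\max\{e^{-\lambda\Im\omega},e^{-\mu\Im\omega}\}$. One may then take $C=\sup_\R|f|$. Moreover, $\deg f=\limsup_{y\to+\infty}y^{-1}\log|f(-iy)|$.
\item[(B2)] $\deg(f+h)\leqslant\max\{\deg f,\deg h\}$ and $\deg(fh)=\deg f+\deg h$.
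\item[(B3)] $\spec f^\#=-\spec f$. The exponential type of $f\neq0$ is $\max\{\deg f,\deg f^\#\}$, and it vanishes only for constants.
\end{itemize}
The degree of a vector or a matrix is the largest degree of its entries. Then (B1) remains true with the Euclidean norm or the operator norm.

Let $\cG$ be the group of maps $U:\R\to SU(2)$ with entries in $\cB$, and let $\cG_0$ be the subgroup of those equal to $I$ at $\omega=0$. Up to sign and order, $U$ and $U^{-1}=U^\#$ have the same entries. Therefore
$$d(U,V):=2\deg(UV^{-1})$$
is a distance on $\cG_0$. If $n$ is measurable and $|n|\leqslant1$, then (\ref{Un}) gives $\|U_n(t)U_n(s)^{-1}\|\leqslant\exp(\frac12|\Im\omega|\int_s^t|n|)$, so
\begin{equation}\label{lip}
d(U_n(s),U_n(t))\leqslant\int_s^t|n|\leqslant t-s,\qquad s\leqslant t .
\end{equation}

The next lemma says that $d$ is a tree distance. Its proof is the usual one for $SL_2$ over a valued field \cite{MS}, the valuation being $-\deg$. A similar structure appears for signatures of paths \cite{HL}.

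\begin{Lem}\label{lem:tree}
\textbf{(1)} For $U,V\in\cG$ and $\varphi\in\cB^2$,
\begin{equation}\label{key}
\deg(UV^{-1})+\deg\varphi\leqslant\max\{\deg(U\varphi)+\deg V,\ \deg(V\varphi)+\deg U\}.
\end{equation}
\textbf{(2)} Let $n:(0,T)\to\Sp$ be measurable. If $P\in\cG_0$ satisfies
$$d(I,P)+d(P,U_n(T))=d(I,U_n(T)),$$
then $U_n(t)=P$ for some $t\in[0,T]$.
\end{Lem}

\noindent\textbf{Proof of Lemma \ref{lem:tree}: (1)} Since $\det V=1$, each entry of $UV^{-1}$ is, up to sign, of the form $\Delta=l_1m_2-l_2m_1$, where $l$ is a row of $U$ and $m$ is a row of $V$. Apply (B2) to the identities
$$\Delta\varphi_1=m_2(l\varphi)-l_2(m\varphi),\qquad \Delta\varphi_2=l_1(m\varphi)-m_1(l\varphi).$$

\textbf{(2)} Let $A,B,C\in\cG_0$. In (\ref{key}), take $U=AP^{-1}$, $V=CP^{-1}$, and for $\varphi$ a column of $PB^{-1}$ of largest degree. We obtain
$$d(A,C)+d(B,P)\leqslant\max\{d(A,B)+d(C,P),\ d(B,C)+d(A,P)\}.$$
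With $(A|B):=d(A,P)+d(B,P)-d(A,B)$, this reads $(A|C)\geqslant\min\{(A|B),(B|C)\}$.

Suppose that the path $U_n$ avoids $P$. By (\ref{lip}), it stays at a distance at least $\delta>0$ from $P$. For a subdivision $(t_j)$ of $[0,T]$ with steps at most $\delta$, we have $(U_n(t_j)|U_n(t_{j+1}))\geqslant\delta$. Hence $(I|U_n(T))\geqslant\delta$, whereas this quantity is $0$ by assumption. $\Box$

\subsection{Lift of a profile}

If $\tau(M)<+\infty$, the identity theorem shows that the entire extension of $M$ is real on $\R$ and satisfies $x^2+y^2+z^2=1$ on $\C$. Its entries are thus in $\cB$, and $\tau(M)=\deg M$. We keep the notation $M$ for this extension.

\begin{Lem}\label{lem:lift}
Assume that $\tau:=\tau(M)<+\infty$, and let $m:=M(0)$.

\textbf{(1)} There exists $\psi=(p,q)^t\in\cB^2$ such that
$$\psi\psi^\#=\tfrac12(I+\sigma(M)),\qquad \deg\psi=\deg\psi^\#=\tau/2 .$$

\textbf{(2)} Let $\Psi:=\begin{pmatrix}p&-q^\#\\ q&p^\#\end{pmatrix}$ and $U:=\Psi(0)\Psi^{-1}$. The elements $V\in\cG_0$ for which $V\cdot M$ is constant are
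$$V_c:=\exp\big(-\tfrac{ic\omega}2\sigma(m)\big)U,\qquad c\in\R .$$
They satisfy $V_c\cdot M=m$ and $d(I,V_c)=\tau+|c|$.
\end{Lem}

\noindent\textbf{Proof of Lemma \ref{lem:lift}:}

\emph{First step: an entire lift.} The matrix $\Pi:=\frac12(I+\sigma(M))$ satisfies $\Pi^2=\Pi=\Pi^\#$ and $\operatorname{tr}\Pi=1$ on $\C$. Take a nonzero column of $\Pi$ and divide it by an entire function whose zeros are the common zeros of its entries, with multiplicity. We get an entire vector $\varphi$ without zeros such that $\Pi\varphi=\varphi$ and $\varphi^\#\Pi=\varphi^\#$.

Since $\Pi(\omega)$ has rank one, it is a multiple of $\varphi(\omega)\varphi^\#(\omega)$. Taking traces, we see that $\varphi^\#\varphi$ has no zero and that $\Pi=\varphi\varphi^\#/\varphi^\#\varphi$. Divide $\varphi$ by the entire square root of $\varphi^\#\varphi$ that is positive on $\R$. We may thus assume $\Pi=\varphi\varphi^\#$.

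\emph{Second step: choice of the phase.} The function $s:=\log|\varphi|$ is continuous and subharmonic on $\C$, and vanishes on $\R$. By (B1),
$$s(\omega)+s(\overline\omega)=\log\|\Pi(\omega)\|\leqslant\tau\Im\omega\qquad\text{for }\Im\omega>0 .$$
So on the upper half-plane $s$ lies below a superharmonic function, and its least harmonic majorant $\eta$ satisfies (see \cite[Section 3.6]{AG})
$$s(\omega)\leqslant\eta(\omega)\leqslant\tau\Im\omega-s(\overline\omega).$$
In particular, $\eta$ tends to $0$ at each real point. By Schwarz reflection, $\eta=\Im\theta$ for an entire function $\theta$ that is real on $\R$. The two inequalities give $|e^{i\theta}\varphi|\leqslant1$ on the upper half-plane and $|e^{i\theta}\varphi|\leqslant e^{\tau|\Im\omega|}$ on the lower one.

By (B1), $\psi:=e^{i\theta-i\tau\omega/2}\varphi$ has its spectrum in $[-\tau/2,\tau/2]$, and $\psi\psi^\#=\Pi$. Since $\tau=\deg\Pi=\deg\psi+\deg\psi^\#$, both degrees are equal to $\tau/2$.

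\emph{Third step: proof of (2).} We have $\Psi\in\cG$ and $M=\Psi\cdot e_3$, so $V_c\cdot M=m$. Conversely, if $V\cdot M$ is constant, this constant is $m$, as one sees at $\omega=0$. Then $\Psi(0)^{-1}V\Psi$ fixes $e_3$, so it is equal to $\operatorname{diag}(f,f^\#)$, with $ff^\#=1$ and $f(0)=1$. The function $f$ has exponential type and no zero, so $f=e^{-ic\omega/2}$ with $c\in\R$. This means that $V=V_c$. Both rows of $\Psi^{-1}$ have degree $\tau/2$, hence $\deg V_c=(\tau+|c|)/2$. $\Box$

\section{Reachable set with controls in $L^2$}\label{sec:L2}

Throughout this section, $\Lambda=\R$, $M_0\equiv e_3$ and $T>0$. Let $PW:=\cF[L^2(-T,T)]$. It is a closed subspace of infinite codimension of $L^2\cap C^0_b(\R)$, on which the norm is equivalent to the $L^2$ norm. We prove the following result.

\begin{thm}\label{thm:L2}
\textbf{(i)} A function $Z$ belongs to $F_T(L^2(0,T))$ if and only if $Z\in PW$ and there is an entire function $z\not\equiv-1$, real on $\R$, such that
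\begin{equation}\label{equation}
z^2+ZZ^\#=1,\qquad \frac{Z(\omega)}{1+z(\omega)}\to0\quad\text{as }|\omega|\to\infty,\ \Im\omega\geqslant0 .
\end{equation}
The control is then unique. If $\omega_1,\dots,\omega_N$ are the poles of $Z/(1+z)$ in the upper half-plane, repeated according to multiplicity, it satisfies
\begin{equation}\label{energy}
\|w\|_{L^2}^2=\frac2\pi\int_\R\log\frac2{1+z}\,d\omega+8\sum_{j=1}^N\Im\omega_j .
\end{equation}

\textbf{(ii)} For every $R\in(0,+\infty)$, the map $F_T$ is a $C^\infty$ embedding of $B_R$ into $L^2\cap C^0_b(\R)$. The set $F_T(B_R)$ is a $C^\infty$ submanifold of infinite codimension, different from its tangent space at $0$.

\textbf{(iii)} The set $F_T(L^2(0,T))$, with the induced topology, is meagre in itself. In particular, it is not a submanifold.
\end{thm}

Thus $F_T(B_R)$ is the subset of $PW$ defined by (\ref{equation}) and by the condition that the right-hand side of (\ref{energy}) be less than $R^2$. Identity (\ref{energy}) is the classical trace formula of inverse scattering. Condition (\ref{equation}) is close to the sufficient conditions of \cite[Theorem 1.5.1]{Mag}, which assume that $r=Z/(1+z)$ and $\omega r$ belong to $H^1(\R)$.

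\subsection{Propagators of integrable controls}

\begin{Prop}\label{prop:direct}
Let $w\in L^1(0,T)$, with axis $n$.

\textbf{(1)} For $t\in[0,T]$ there are $\alpha_t,\beta_t\in L^1(0,t)$ such that, with $a_t:=1+\cF[\alpha_t]$ and $b_t:=\cF[\beta_t]$,
\begin{equation}\label{Wab}
W(t,\omega)=\begin{pmatrix}e^{-i\omega t/2}&0\\0&e^{i\omega t/2}\end{pmatrix}
\begin{pmatrix}a_t^\#&b_t^\#\\-b_t&a_t\end{pmatrix}.
\end{equation}
The map $w\mapsto(\alpha_T,\beta_T)$ is $C^\infty$ from $L^2(0,T)$ to $L^2(0,T)^2$, and bounded on bounded sets.

\textbf{(2)} For $t\in[0,T]$, we have $\deg a_t=0$ and $d(I,U_n(t))=t$. The control $w$ is determined by $n$, and also by $W(T,\cdot)$.
\end{Prop}

The representation (\ref{Wab}) and the uniqueness of $w$ are known, see \cite{Vai,Mal}. We include the short proofs.

\medskip
\noindent\textbf{Proof of Proposition \ref{prop:direct}: (1)} With the notation (\ref{Wab}), equation (\ref{W}) becomes
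\begin{equation}\label{ZS}
\partial_ta_t=-\tfrac12w\,e^{-i\omega t}b_t^\#,\qquad
\partial_tb_t=\tfrac12w\,e^{-i\omega t}a_t^\#,\qquad (a_0,b_0)=(1,0).
\end{equation}
By iteration, $a_t-1$ is the sum over even $k\geqslant2$, and $b_t$ the sum over odd $k$, of
\begin{equation}\label{series}
\frac{(-1)^{\lfloor k/2\rfloor}}{2^k}\int_{t>s_1>\dots>s_k>0}w(s_1)\overline{w(s_2)}w(s_3)\cdots\,e^{-i\omega(s_1-s_2+s_3-\cdots)}\,ds .
\end{equation}
The alternating sum lies in $(0,t)$. Taking it as a variable in place of $s_1$, we write the integral as the Fourier transform of a function on $(0,t)$ whose $L^1$ norm is at most $\|w\|_{L^1}^k/k!$. By the inequalities of Minkowski and Cauchy--Schwarz, the associated real $k$-linear map $(L^2)^k\to L^2$ has norm at most $(T^{k-1}/(k-1)!)^{1/2}$. This proves (1).

\textbf{(2)} As $y\to+\infty$, $a_t(-iy)\to1$. So $\deg a_t=0$ and $\deg W(t)\geqslant t/2$. With (\ref{lip}), this gives $d(I,U_n(t))=t$.

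If $w$ and $\tilde w$ have the same axis, then $\tilde g=e^{i\theta\sigma_3}g$, with $\theta$ absolutely continuous and $\theta(0)=0$. The diagonal entries of $g'g^{-1}$ and $\tilde g'\tilde g^{-1}$ vanish. Hence $\theta'=0$ and $\tilde w=w$.

If $w$ and $\tilde w$ have the same propagator at time $T$, then $U_n(T)=U_{\tilde n}(T)$. By Lemma \ref{lem:tree} (2), each $U_n(s)$ is equal to some $U_{\tilde n}(t)$. Comparing the distances to $I$ gives $t=s$. Thus $n=\tilde n$ by (\ref{Un}). $\Box$

\medskip
We drop the index $t$ when $t=T$. The first column of (\ref{Wab}) gives
\begin{equation}\label{Zab}
F_T(w)=-2e^{i\omega T}ab,\qquad 1+z(T)=2aa^\#,\qquad |M(t)-e_3|=2|b_t|\ \text{ on }\R .
\end{equation}
In particular, $F_T$ is a $C^\infty$ map from $L^2(0,T)$ to $PW$.

\subsection{A global chart}

For $f\in L^2(0,T)$, let $K_fh(s):=\int_0^sf(s-r)h(r)\,dr$. These operators on $L^2(0,T)$ are compact and commute with each other. They satisfy $K_fh=K_hf$ and $K_{K_fh}=K_fK_h$. From $|K_fh(s)|^2\leqslant\|f\|^2\int_0^s|h|^2$ we get $\|K_f^j\|\leqslant\|f\|^j(T^j/j!)^{1/2}$. Hence $I+K_f$ is invertible, and its inverse stays bounded when $f$ does.

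For $\rho\in L^2(0,T)$ and $t\leqslant T$, let $K$ denote the operator $K_\rho$ on $L^2(0,t)$. Since $I+KK^\dagger\geqslant I$, the linear system
\begin{equation}\label{GL}
B_t=\rho+KA_t,\qquad A_t=-K^\dagger B_t\qquad\text{on }(0,t)
\end{equation}
has a unique solution. We put
\begin{equation}\label{wrho}
w_\rho(t):=2\rho(t)+2\int_0^t\rho(t-s)A_t(s)\,ds .
\end{equation}
These are equations of Gelfand--Levitan--Krein type, and procedures of this kind are known for (\ref{ZS}), see \cite{Sak,FKRS,Mag}. We need a version in $L^2$ with smooth dependence.

\begin{Prop}\label{prop:chart}
The map $w\mapsto(\alpha,\beta)$ is a bijection from $L^2(0,T)$ onto
$$\mathcal P:=\{(\alpha,\beta)\in L^2(0,T)^2;\ |1+\cF[\alpha]|^2+|\cF[\beta]|^2=1\text{ on }\R\}.$$
The map $w\mapsto\rho:=(I+K_\alpha)^{-1}\beta$ is a $C^\infty$ diffeomorphism of $L^2(0,T)$, with inverse $\rho\mapsto w_\rho$.
\end{Prop}

\noindent\textbf{Proof of Proposition \ref{prop:chart}:}

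\emph{First step: $\rho\mapsto w_\rho$ is smooth.} The operator $1_{(0,t)}K_\rho1_{(0,t)}$ is Hilbert--Schmidt and depends continuously on $t$. As an element of $C^0([0,T],\mathcal L(L^2))$, it is a bounded linear function of $\rho$. Inversion is smooth in this Banach algebra, so $\rho\mapsto(A_t,B_t)_t$ is $C^\infty$ with values in $C^0([0,T],L^2)^2$. The integral in (\ref{wrho}) is a bounded bilinear function of $\rho$ and $(A_t)_t$, with values in $C^0([0,T])$.

\emph{Second step: for the control $w_\rho$, one has $(\alpha,\beta)=(A_T,B_T)$.} By density, we may assume that $\rho$ is continuous. Then (\ref{GL}) shows that $A_t(s)$ and $B_t(s)$ are continuous on $\{0\leqslant s\leqslant t\leqslant T\}$, with $A_t(t)=0$ and $B_t(t)=w_\rho(t)/2$.

For $t'>t$, the differences $\delta A=A_{t'}-A_t$ and $\delta B=B_{t'}-B_t$ satisfy, on $(0,t)$,
$$\delta B=K\delta A,\qquad \delta A+K^\dagger\delta B=-\int_t^{t'}\overline{\rho(r-\cdot)}\,B_{t'}(r)\,dr .$$
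Let $Jf(s):=\overline{f(t-s)}$. The right derivatives $\dot A,\dot B$ with respect to $t$ therefore exist in $L^2(0,t)$, and they are the unique solution of
$$\dot B=K\dot A,\qquad \dot A+K^\dagger\dot B=-\tfrac12w_\rho(t)J\rho .$$
Since $JKJ=K^\dagger$, system (\ref{GL}) gives $JB_t=J\rho+K^\dagger JA_t$ and $JA_t=-KJB_t$. Hence
$$\dot A=-\tfrac12w_\rho(t)JB_t,\qquad \dot B=\tfrac12w_\rho(t)JA_t .$$
Now $\cF[Jf]=e^{-i\omega t}\cF[f]^\#$. Adding the boundary terms at $s=t$, we find that the right derivatives of $1+\cF[A_t]$ and $\cF[B_t]$ are given by (\ref{ZS}) with $w=w_\rho$. They are continuous in $t$, so this pair is the solution of (\ref{ZS}).

\emph{Third step: conclusion.} Every control gives a pair in $\mathcal P$, because $\det W=1$. Conversely, let $(\alpha,\beta)\in\mathcal P$ and $\rho:=(I+K_\alpha)^{-1}\beta$, so that $\beta=\rho+K_\rho\alpha$. Take the inverse Fourier transform of the equation of $\mathcal P$ and restrict it to $(0,T)$:
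$$\alpha+K_\alpha^\dagger\alpha+K_\beta^\dagger\beta=0 .$$
Since $K_\beta=K_\rho(I+K_\alpha)$, this is $(I+K_\alpha^\dagger)(\alpha+K_\rho^\dagger\beta)=0$. So $(\alpha,\beta)$ solves (\ref{GL}) for $t=T$, and it is produced by $w_\rho$. No other control produces it, by Proposition \ref{prop:direct} (2). Finally, for every $\rho$ we have $(I+K_{A_T})^{-1}B_T=\rho$. The two smooth maps are thus inverse to each other. $\Box$

\subsection{Proof of Theorem \ref{thm:L2}}

Call a sequence $(f_k)$ \emph{tight} if $\sup_k\int_{|\omega|>L}|f_k|^2\to0$ as $L\to+\infty$. By Montel's theorem, a bounded tight sequence of $PW$ is relatively compact.

\medskip
\emph{First step: the equation.} Condition (\ref{equation}) is necessary. Indeed $Z/(1+z)=-e^{i\omega T}b/a^\#$ by (\ref{Zab}), and the Riemann--Lebesgue lemma gives $a^\#\to1$ and $e^{i\omega T}b\to0$ at infinity in the closed upper half-plane.

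Conversely, let $Z\in PW$ satisfy (\ref{equation}). The profile $M=(\Re Z,\Im Z,z)$ has type $\tau\leqslant T$. Let $\psi=(p,q)^t$ be the vector of Lemma \ref{lem:lift}, multiplied by $e^{i\tau\omega/2}$. Then
$$\spec\psi\subset[0,T],\qquad\deg\psi^\#=0,\qquad Z=2qp^\#,\qquad \frac Z{1+z}=\frac qp .$$
The functions $p$ and $q$ have no common zero, and $|q|\leqslant|p|$ near infinity in the closed upper half-plane. This has three consequences.
\begin{itemize}
\item The function $p$ has finitely many zeros in this closed half-plane.
\item For large real $\omega$ we have $|p|^2\geqslant1/2$ and $|q|\leqslant|Z|$. So $q\in L^2(\R)$, and $\log|p|=\frac12\log(1-|q|^2)$ belongs to $L^1\cap L^2(\R)$.
\item We have $\limsup_{y\to+\infty}y^{-1}\log|p(iy)|=\deg\psi^\#=0$.
\end{itemize}
Consider the inner--outer factorization of $p$, which is bounded on the upper half-plane \cite[Chapter II]{Gar}. There is no singular inner factor, because $p$ is analytic across $\R$ and because of the third point. Thus
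\begin{equation}\label{fact}
p=\kappa\,e^{h}\prod_{j=1}^N\frac{\omega-\omega_j}{\omega-\overline{\omega_j}},
\end{equation}
where $|\kappa|=1$, $h$ is in the Hardy space $\mathcal H^2$ of the upper half-plane, and $\Re h=\log|p|\leqslant0$ on $\R$. Dividing $\psi$ by $\kappa$, we may assume that $\kappa=1$. Since $|e^h-1|\leqslant|h|$, we get $p-1\in L^2(\R)$.

So $a:=p^\#$ and $b:=-e^{-i\omega T}q$ come from a pair in $\mathcal P$. By Proposition \ref{prop:chart} and (\ref{Zab}), there is a control $w\in L^2(0,T)$ with $F_T(w)=2qp^\#=Z$.

\medskip
\emph{Second step: uniqueness and energy.} Let $F_T(w)=F_T(\tilde w)$. The analytic functions $z(T)$ and $\tilde z(T)$ have the same square and tend to $1$ at infinity, so they are equal. Then $\widetilde W(T)^{-1}W(T)$ fixes $e_3$. As in Lemma \ref{lem:lift}, it is of the form $e^{i(c\omega+c')\sigma_3}$. Since $a$ and $\tilde a$ tend to $1$ at infinity on $\R$, it is the identity. Hence $w=\tilde w$.

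Now evaluate (\ref{series}) at $\omega=-iy$, with $y\to+\infty$. The term $k=2$ is $-\|w\|_{L^2}^2/(4y)+o(1/y)$, because $ye^{-ys}1_{s>0}$ is an approximate identity. By Young's inequality, the term $k=2j$ has modulus at most $(\|w\|_{L^2}^2/(4y))^j$. So $y\log|a(-iy)|\to-\|w\|_{L^2}^2/4$. On the other hand, $|a(-iy)|=|p(iy)|$, and (\ref{fact}) gives
$$y\log|p(iy)|\to\frac1\pi\int_\R\log|p|-2\sum_j\Im\omega_j .$$
Since $|p|^2=(1+z)/2$ on $\R$, this proves (\ref{energy}).

\medskip
\emph{Third step: $F_T$ is proper on closed balls.} Let $(w_k)$ be bounded in $L^2$, and assume that $Z_k=F_T(w_k)$ converges. Then there is $L$ such that $|Z_k|\leqslant1/2$ on $\{|\omega|\geqslant L\}$ for all $k$. On this set $z_k$ does not vanish, and it tends to $1$ at $\pm\infty$, so it is positive. By (\ref{Zab}), $|a_k|^2\geqslant1/2$ and $|b_k|\leqslant|Z_k|$ there. Thus $(b_k)$ is tight, and $\beta_k\to\beta$ in $L^2$ along a subsequence. We have
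$$\rho_k=\beta_k-K_{\beta_k}(I+K_{\alpha_k})^{-1}\alpha_k .$$
Here $(I+K_{\alpha_k})^{-1}\alpha_k$ is bounded, and $K_{\beta_k}$ converges in norm to the compact operator $K_\beta$. So $(\rho_k)$ has a convergent subsequence, and so has $(w_k)$ by Proposition \ref{prop:chart}.

Being injective, $F_T$ is therefore a homeomorphism from $\overline{B_R}$ onto a closed set.

\medskip
\emph{Fourth step: $F_T$ is an immersion.} We use $\rho$ as a coordinate, and dots denote differentials at a fixed point $\rho$. Suppose that $\|\dot\rho_k\|_{L^2}=1$ and $\dot Z_k\to0$. The sequences $(\dot\alpha_k)$ and $(\dot\beta_k)$ are bounded in $L^2(0,T)$, so $(\dot a_k)$ is bounded in $L^\infty(\R)$. We have
$$a\dot b_k=-\tfrac12e^{-i\omega T}\dot Z_k-b\dot a_k,\qquad
(I+K_\alpha)\dot\rho_k=\dot\beta_k-K_\rho\dot\alpha_k .$$
Since $b\in L^2$ and $a\to1$ at infinity, the first identity shows that $(\dot b_k)$ is tight. The second then shows that $(\dot\rho_k)$ is relatively compact. We obtain $\dot\rho\neq0$ with $\dot Z=0$.

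Differentiating $z^2+|Z|^2=1$ gives $\dot z=0$. By (\ref{Zab}),
$$a\dot b+b\dot a=0,\qquad \dot aa^\#+a\dot a^\#=0 .$$
Let $\theta:=a^\#\dot a-b^\#\dot b\in\cB\cap L^2(\R)$. The first relation and $aa^\#+bb^\#=1$ give $\dot a=\theta a$ and $\dot b=-\theta b$. The second then gives $\theta^\#=-\theta$. Moreover, $\deg\theta=\deg\dot a-\deg a\leqslant0$. By (B3), $\theta$ is constant, hence zero. So $\dot\alpha=\dot\beta=0$ and $\dot\rho=0$, a contradiction.

The differential is thus injective, and its range is a closed real subspace of $PW$. The real orthogonal projection of $L^2(\R)$ onto this range is bounded on $L^2\cap C^0_b(\R)$, so the range is complemented. Together with the third step, this shows that $F_T$ is an embedding of $B_R$. Its image is then a submanifold \cite[Theorem 73.E]{Zei}. The tangent spaces lie in $PW$, and the image is not a linear space because $|Z|\leqslant1$. This proves (ii).

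\medskip
\emph{Fifth step: proof of (iii).} We show that each closed set $F_T(\overline{B_R})$ has an empty interior in $F_T(L^2(0,T))$. By injectivity, it is enough to find, for each $w$, controls $w_k$ such that $\|w_k\|_{L^2}\to+\infty$ and $F_T(w_k)\to F_T(w)$. We use the $2\pi$ pulse of McCall and Hahn \cite{MH}.

Let $\eta:=k^2$, $t_k:=T-2/k$ and $\xi:=\eta(t-T+1/k)$. Take $w_k=w$ on $(0,t_k)$, and $u_k=2\eta\sech\xi$, $v_k=0$ on $(t_k,T)$. Then $\|w_k\|_{L^2}^2\geqslant8\eta\tanh k\to+\infty$. By substitution, one checks that
$$N_k(t,\omega):=e_3+\frac{2\eta\sech\xi}{\eta^2+\omega^2}\,\big(\omega,\ \eta\tanh\xi,\ -\eta\sech\xi\big)$$
solves the Bloch equation on $(t_k,T)$. At both ends of this interval,
$$|N_k-e_3|=\epsilon_k(\omega):=\frac{2\eta\sech k}{\sqrt{\eta^2+\omega^2}},\qquad
\|\epsilon_k\|_{L^2}^2=4\pi k^2\sech^2k\to0 .$$
The flow is isometric, so the solution $M_k$ associated with $w_k$ satisfies
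$$|M_k(T)-e_3|\leqslant|M(t_k)-e_3|+2\epsilon_k=2|b_{t_k}|+2\epsilon_k .$$
Proposition \ref{prop:direct}, applied to $w1_{(0,t_k)}$, gives $b_{t_k}\to b$ in $L^2(\R)$. Hence $(F_T(w_k))$ is tight.

Since $\int_{t_k}^Tu_k\to2\pi$ and $T-t_k\to0$, the rotation performed on $(t_k,T)$ tends to the identity for each $\omega$. So $F_T(w_k)\to F_T(w)$ pointwise. These functions are bounded by $1$ and tight, so the convergence holds in $PW$.

Thus $F_T(L^2(0,T))$ is meagre in itself. It is not a Banach manifold, since such a manifold is a Baire space. $\Box$

\section{Controllability with unbounded controls}\label{sec:unb}

From now on, the interval $\Lambda$ is arbitrary.

\subsection{Given final time}

\begin{thm}\label{thm:closure}
Let $T>0$ and let $M_0,M_1$ be profiles. The following properties are equivalent.
\begin{itemize}
\item[(a)] There is a sequence of generalized controls, with durations $T_k$ such that $\limsup T_k\leqslant T$, that steer $M_0$ to profiles converging to $M_1$ almost everywhere.
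\item[(b)] $M_1=\mathcal RM_0$ almost everywhere, where $\mathcal R:\R\to SO(3)$ extends to an entire function of exponential type at most $T$.
\item[(c)] A generalized control of duration $T$ steers $M_0$ exactly to $M_1$.
\item[(d)] There is a sequence of controls in $C^\infty_c(0,T)$ for which $M(T)\to M_1$ in $L^\infty$ of every bounded subinterval of $\Lambda$.
\end{itemize}
\end{thm}

\begin{Cor}\label{cor:time}
If $M_1$ is constant, these properties hold if and only if $\tau(M_0)\leqslant T$. If $M_0$ is constant, they hold if and only if $\tau(M_1)\leqslant T$.
\end{Cor}

In particular, when $\tau(M_0)>T$, the norm $\|M(T)-e_3\|_{L^2(\Lambda)}$ has a positive lower bound that does not depend on the control.

The proof uses the following case of Potapov's theorem on multiplicative integrals (\cite{Pot}, see also \cite{AD}).

\begin{thm}[Potapov]\label{thm:Potapov}
Let $\Theta$ be an entire $2\times2$ matrix function, unitary on $\R$, such that $\Theta(0)=I$ and $\|\Theta(\omega)\|\leqslant1$ for $\Im\omega>0$. Then there are $\ell\geqslant0$ and a measurable map $H$ from $(0,\ell)$ to the nonnegative Hermitian matrices of trace $1$ such that $\Theta=X(\ell,\cdot)$, where
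$$\partial_tX=i\omega XH(t),\qquad X(0,\omega)=I .$$
\end{thm}

\begin{Prop}\label{prop:geo}
Let $U\in\cG_0$ and $T\geqslant d(I,U)$. There is a measurable $n:(0,T)\to\Sp$ such that $U_n(T)=U$.
\end{Prop}

\noindent\textbf{Proof of Proposition \ref{prop:geo}:} Let $\tau:=d(I,U)$. The function $\Theta:=e^{i\omega\tau/2}U^{-1}$ has its spectrum in $[0,\tau]$, so Theorem \ref{thm:Potapov} applies by (B1). Taking determinants gives $\ell=\tau$.

Write $H=\frac12(I+\sigma(n))$, with $|n|\leqslant1$. Then $X(t)=e^{i\omega t/2}U_n(t)^{-1}$, hence $U_n(\tau)=U$. By (\ref{lip}), $\tau\leqslant\int_0^\tau|n|$, which forces $|n|=1$ almost everywhere.

If $T>\tau$, take $n=e_3$ on the first half of $(\tau,T)$ and $n=-e_3$ on the second half. The effects of the two halves cancel. $\Box$

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:closure}:}

\emph{(a) implies (b).} The propagators satisfy $\|V_k(\omega)\|\leqslant e^{T_k|\Im\omega|/2}$. By Montel's theorem, a subsequence converges locally uniformly to some $V\in\cG$ with $\deg V\leqslant T/2$, and $M_1=V\cdot M_0$. The entries of the rotation defined by $V$ are quadratic in those of $V$, so their type is at most $T$.

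\emph{(b) implies (c).} By the identity theorem, $\mathcal R$ maps $\C$ into $SO(3,\C)$. Since $\C$ is simply connected, $\mathcal R$ lifts through the double covering $SL_2(\C)\to SO(3,\C)$ to an entire function $V$. On $\R$, this lift takes its values in $SU(2)$.

In the basis $(I,\sigma_1,\sigma_2,\sigma_3)$, the linear map $A\mapsto VAV^{-1}$ has the matrix $1\oplus\mathcal R$. In the basis of elementary matrices, its entries are the products $V_{ij}(V^{-1})_{kl}$, and up to sign these include every $V_{ij}^2$. So $|V_{ij}(\omega)|^2\leqslant Ce^{T|\Im\omega|}$. Hence $V\in\cG$ and $\deg V\leqslant T/2$. Take $Q:=V(0)$ and apply Proposition \ref{prop:geo} to $Q^{-1}V$.

Finally, (c) implies (d) by Lemma \ref{lem:dense}, and (d) clearly implies (a). $\Box$

\medskip
\noindent\textbf{Proof of Corollary \ref{cor:time}:} Let $M_1$ be constant. If (b) holds, then $M_0=\mathcal R^tM_1$ has type at most $T$. If $\tau(M_0)\leqslant T$, then the element $U$ of Lemma \ref{lem:lift}, followed by a constant rotation, gives (b). The second statement follows, because (b) is symmetric in $M_0$ and $M_1$. $\Box$

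\subsection{Free final time}

\begin{thm}\label{thm:free}
\textbf{(i)} Let $\Lambda$ be bounded or not. A map $M_0:\Lambda\to\Sp$ can be steered arbitrarily close to $e_3$, uniformly on $\Lambda$, by generalized controls of unrestricted duration if and only if it is uniformly continuous.

\textbf{(ii)} Let $\Lambda$ be bounded, let $k\geqslant1$ be an integer and let $M_0\in H^k(\Lambda,\Sp)$. There are times $T_j$ and controls in $C^\infty_c(0,T_j)$ for which $M(T_j)\to e_3$ strongly in $H^k(\Lambda)$.
\end{thm}

The use of the Lie--Trotter formula below follows the proof of the density of polynomial loops in \cite[Section 3.5]{PS}. Statement (ii) could also be deduced from that density and \cite{SLR}.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:free}:} Let $\cC$ be the algebra of smooth functions on $\R$ that are bounded together with all their derivatives. We give it the topology of uniform convergence of each derivative. It contains $\cB$, by Bernstein's inequality. The real elements of $\cB$ are dense among the real elements of $\cC$: convolve with an approximate identity built from a real Schwartz function with compact spectrum. Let $\overline\cG$ be the closure of $\cG$ for this topology. It is a group.

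\emph{First step: $\exp(i\sigma(\xi))\in\overline\cG$ for every real $\xi\in\cC^3$.} Let $\mathfrak g$ be the set of real $\xi\in\cC^3$ such that $\exp(is\sigma(\xi))\in\overline\cG$ for all $s\in\R$. This set is closed. It is a vector space by the Lie--Trotter formula, which holds in each Banach algebra $C^k_b$. It contains every $m\in\cB^3$ that maps $\R$ into $\Sp$, because
$$\exp(is\sigma(m))=(\cos s)I+i(\sin s)\sigma(m)\in\cG .$$

Let $f\in\cB$ be real, with $|f|\leqslant1$ on $\R$. By Akhiezer's theorem \cite[Section 7.5]{Boas}, every element of $\cB$ that is nonnegative on $\R$ is of the form $hh^\#$ with $h\in\cB$. Write $1-f^2=hh^\#$. Then $fe_1$ is the mean of the two $\Sp$-valued maps $(f,\Re h,\Im h)$ and $(f,-\Re h,-\Im h)$, so $fe_1\in\mathfrak g$. The same holds for $fe_2$ and $fe_3$, and we conclude by density.

\emph{Second step: for every $M\in\cC^3$ with values in $\Sp$, there is $V\in\overline\cG$ with $V\cdot M=e_3$.} Let $M,M'$ be two such maps with $\inf|M+M'|>0$. The shortest rotation from $M$ to $M'$ is given by $\exp(i\sigma(\xi))$, where $\xi$ is a smooth function of $(M,M')$, so $\xi\in\cC^3$. It is thus enough to find $M'$ such that $\inf|M+M'|>0$ and $\inf|M'+e_3|>0$.

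Choose $\delta>0$ such that $M$ oscillates by less than $1/10$ on intervals of length $\delta$. Choose a finite $1/10$-net of $\Sp$ in general position, so that no segment joining two of its points meets the line $\R e_3$. Interpolate linearly between points of the net that are within $1/10$ of $M(j\delta)$, $j\in\mathbb Z$. The resulting Lipschitz map stays within $1/5$ of $M$, and at a positive distance from $\R e_3$. A slight mollification, followed by normalization, gives $M'$.

\emph{Third step: conclusion.} By Proposition \ref{prop:geo}, each element of $\cG$ is the propagator of a generalized control.

A uniformly continuous $M_0$ extends to a uniformly continuous map $\R\to\Sp$, which is a uniform limit of $\Sp$-valued elements of $\cC^3$. Since rotations are isometries, the second step proves the sufficiency in (i). Conversely, if $V_j\in\cG$ and $V_j\cdot M_0\to e_3$ uniformly, then $M_0$ is the uniform limit of the Lipschitz maps $V_j^{-1}\cdot e_3$.

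For (ii), take an $\Sp$-valued $M\in\cC^3$ with $|M-M_0|\leqslant1$ on $\Lambda$, and $V$ as in the second step. Then $M=\exp(i\sigma(\xi))\cdot M_0$ with $\xi\in H^k(\Lambda,\R^3)$. Choose real $\xi_j\in\cC^3$ converging to $\xi$ in the Banach algebra $H^k(\Lambda)$. Then $V\exp(i\sigma(\xi_j))\cdot M_0\to e_3$ in $H^k(\Lambda)$. Each $V\exp(i\sigma(\xi_j))$ belongs to $\overline\cG$. By Lemma \ref{lem:dense} and Cauchy's estimates, it is a limit in $C^k(\overline\Lambda)$ of propagators of smooth compactly supported controls. $\Box$

\section{Explicit time-optimal control}\label{sec:opt}

Here $M_0$ is a profile with $\tau:=\tau(M_0)<+\infty$, and $m$ is the value at $0$ of its entire extension. For $t\in[0,\tau]$, let
$$E_t:=\{\varphi\in L^2(\R,\C^2);\ \spec\varphi\subset[0,t],\ \deg(\sigma(M_0)\varphi)\leqslant\tau\}.$$
This space is defined by linear conditions that involve only $M_0$. After a Fourier transform, it is the kernel of a truncated convolution operator on $L^2((0,t),\C^2)$.

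\begin{thm}\label{thm:opt}
\textbf{(i)} All the generalized controls of duration $\tau$ that steer $M_0$ to $e_3$ have the same axis $\nu$. The space $E_t$ is closed, and for any orthonormal basis $(\varphi_k)$ of $E_t$,
\begin{equation}\label{formula}
\int_0^t\nu_j(s)\,ds=2\pi\sum_k\varphi_k(0)^\dagger\sigma_j\varphi_k(0),\qquad j=1,2,3 .
\end{equation}

\textbf{(ii)} Let $(n,Q)$ be a generalized control of any duration $T$ that steers $M_0$ to $e_3$. For each $s\in[0,\tau]$, there is $t\in[s,s+T-\tau]$ such that $U_n(t)=U_\nu(s)$.

\textbf{(iii)} Let $T>0$, $T\geqslant\tau$ and $1\leqslant r\leqslant\infty$. Extend $\nu$ by $m$ on $(\tau,T)$. There is a control $w\in L^r_{loc}([0,T))$ such that $M(t)\to e_3$ almost everywhere as $t\uparrow T$ if and only if $\nu$ has a representative satisfying
$$\nu\in C^0([0,T])\cap W^{1,r}_{loc}([0,T)),\qquad\nu(0)=e_3,\qquad\nu(T)=m .$$
This control is then unique, and $|w|=|\nu'|$.
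\end{thm}

Statement (ii) says that, up to rotations independent of $\omega$, every successful trajectory visits all the states of the optimal one. For a given propagator, the uniqueness of the shortest representation is a case of the Brodskii--Kisilevskii criterion \cite{Bro,AD}. Here only the profile is given, and we argue directly from Lemmas \ref{lem:tree} and \ref{lem:lift}.

\medskip
\noindent\textbf{Proof of Theorem \ref{thm:opt}:} Let $\Psi$, $U$ and $V_c$ be given by Lemma \ref{lem:lift} for $M_0$. By Proposition \ref{prop:geo}, there is $\nu:(0,\tau)\to\Sp$ with $U_\nu(\tau)=U$.

\emph{First step: (ii) and uniqueness.} If $(n,Q)$ steers $M_0$ to $e_3$, then $U_n(T)\cdot M_0$ is constant on $\Lambda$, hence on $\R$. So $U_n(T)=V_c$ for some $c$.

Let $\nu_c$ be equal to $\nu$ on $(0,\tau)$ and to $\operatorname{sign}(c)m$ on $(\tau,\tau+|c|)$. The path $U_{\nu_c}$ joins $I$ to $V_c$ in the time $\tau+|c|=d(I,V_c)$. By (\ref{lip}), it is an isometric embedding of $[0,\tau+|c|]$. Lemma \ref{lem:tree} (2) and (\ref{lip}) then show that, for each $s\in[0,\tau+|c|]$, there is $t$ such that
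\begin{equation}\label{visit}
U_n(t)=U_{\nu_c}(s),\qquad t\geqslant s,\qquad T-t\geqslant\tau+|c|-s .
\end{equation}
This proves (ii). If $T=\tau$, then $t=s$, and $n=\nu$ almost everywhere.

\emph{Second step: identification of $E_t$.} Let $\mathcal H^2$ now denote the space of functions of $L^2(\R,\C^2)$ with spectrum in $[0,+\infty)$. The function $\Theta_t:=e^{i\omega t/2}U_\nu(t)^{-1}$ is unitary on $\R$, with spectrum in $[0,t]$. We claim that
$$E_t=\mathcal H^2\ominus\Theta_t\mathcal H^2 .$$
A function $\varphi\in\mathcal H^2$ is orthogonal to $\Theta_t\mathcal H^2$ if and only if $\spec(\Theta_t^{-1}\varphi)\subset(-\infty,0]$, and in that case $\spec\varphi\subset[0,t]$. So we must prove that, when $\spec\varphi\subset[0,t]$,
$$\deg(U_\nu(t)\varphi)\leqslant\tfrac t2\iff\deg(U\varphi)\leqslant\tfrac\tau2\iff\deg(\sigma(M_0)\varphi)\leqslant\tau .$$

The first condition implies the second by (\ref{lip}). For the converse, apply (\ref{key}) to the matrices $U_\nu(t)^{-1}$ and $UU_\nu(t)^{-1}$ and to the vector $U_\nu(t)\varphi$:
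$$\frac\tau2+\deg(U_\nu(t)\varphi)\leqslant\max\Big\{\deg\varphi+\frac{\tau-t}2,\ \deg(U\varphi)+\frac t2\Big\}\leqslant\frac{\tau+t}2 .$$

Next, let $\psi_+,\psi_-$ be the columns of $\Psi$. Both have degree $\tau/2$, and $\deg(U\varphi)=\max_\pm\deg(\psi_\pm^\#\varphi)$. Moreover,
$$\tfrac12(\varphi\pm\sigma(M_0)\varphi)=\psi_\pm(\psi_\pm^\#\varphi).$$
Since $\deg\varphi\leqslant\tau$, property (B2) gives the second equivalence.

\emph{Third step: proof of (\ref{formula}).} By the second step, the reproducing kernel of $E_t$ is
$$\sum_k\varphi_k(\omega)\varphi_k(\omega')^\dagger=\frac{I-\Theta_t(\omega)\Theta_t(\omega')^\dagger}{-2\pi i(\omega-\overline{\omega'})},\qquad \Im\omega,\ \Im\omega'>0 .$$
The space $E_t$ lies in a Paley--Wiener space, so the left-hand side is continuous on $\C^2$. Letting $\omega'\to0$ and then $\omega\to0$, we find
$$\sum_k\varphi_k(0)\varphi_k(0)^\dagger=\frac{\Theta_t'(0)}{2\pi i}=\frac1{4\pi}\int_0^t\big(I+\sigma(\nu(s))\big)ds .$$
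Multiply by $\sigma_j$ and take the trace.

\emph{Fourth step: proof of (iii).} Let $w$ be such a control. Its axis $n$ belongs to $W^{1,r}_{loc}([0,T))$, and $n(0)=e_3$. We have $|U_n(t)\cdot M_0-n(t)|=|M(t)-e_3|\to0$. So $n(t)$ has a limit as $t\uparrow T$, and $U_n(T)\cdot M_0$ is equal to this constant. Hence $U_n(T)=V_c$ for some $c$, and the limit is $m$.

By Proposition \ref{prop:direct} (2) and continuity, $d(I,U_n(t))=t$ on $[0,T]$. Therefore $T=\tau+|c|$, and $t=s$ in (\ref{visit}). Thus $n=\nu_c$, and $c\geqslant0$ because $n(t)\to m$. This proves that the condition is necessary. The control is unique, since it is determined by its axis.

Conversely, assume the condition. Let $h$ solve $h'=-\frac i2\sigma(\nu\times\nu')h$, with $h(0)=I$. Both $h\cdot e_3$ and $\nu$ solve $Y'=(\nu\times\nu')\times Y$ with $Y(0)=e_3$, so they are equal. With $g:=h^{-1}$, the vector $-g\cdot(\nu\times\nu')$ is orthogonal to $g\cdot\nu=e_3$. We may thus define the control by
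$$(u,v,0):=-g\cdot(\nu\times\nu').$$
Then $g'=-\frac i2\sigma(u,v,0)g$. So this control has the axis $\nu$, and $|w|=|\nu'|$. Finally, $|M(t)-e_3|=|U_\nu(t)\cdot M_0-\nu(t)|\to0$, because both terms tend to $m$. $\Box$

\section{Comparison}\label{sec:comp}

We first compare finite and infinite time. On $\Lambda=(0,\pi)$, consider
$$M_0(\omega)=\big(\epsilon\cos\omega,\ 0,\ -\sqrt{1-\epsilon^2\cos^2\omega}\,\big),\qquad 0<\epsilon<1/2 .$$
For small $\epsilon$, the controls of \cite[Theorem 7]{BCR} steer this analytic profile to $-e_3$ in infinite time. The function $1-\epsilon^2\cos^2\omega$ has simple complex zeros, so it has no entire square root, and $\tau(M_0)=+\infty$. By Corollary \ref{cor:time}, no finite time is enough, however large the controls. The infinite horizon in that theorem therefore cannot be removed.

Next, take $M_0(\omega)=(\cos\tau\omega,\sin\tau\omega,0)$ with $\tau>0$. Then $\sigma(M_0)\varphi=(e^{-i\tau\omega}\varphi_2,e^{i\tau\omega}\varphi_1)^t$, so $E_t$ is defined by $\varphi_1=0$. Formula (\ref{formula}) gives $\nu\equiv-e_3$. This is the spin echo: a $\pi$ pulse, free precession during the time $\tau$, and a final rotation. No control is faster. By Theorem \ref{thm:opt} (iii), no control in $L^1_{loc}([0,T))$ achieves the exact transfer, for any $T$. So generalized controls are needed in Theorem \ref{thm:closure} (c).

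Finally, we compare the controls of sections \ref{sec:L2} and \ref{sec:unb}. Starting from $e_3$, controls in $L^2(0,T)$ reach the profiles of Theorem \ref{thm:L2} (i), whereas generalized controls reach every profile of type at most $T$. Generalized controls thus give access to more states, but they do not give faster access to the same states. Indeed, suppose that $w\in L^1(0,T)$ steers $M_0$ to $e_3$. By Theorem \ref{thm:opt} (iii), $w$ vanishes on $(\tau(M_0),T)$. Once its final idle period is removed, such a control is time-optimal among all generalized controls.

\end{document}
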